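\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\trans}{^{\intercal}}
\newcommand{\expit}{\mathrm{expit}}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bi}{\mathcal{B}}
\newcommand{\Rl}{\mathcal{R}}
\newcommand{\Ml}{\mathcal{M}}
\newcommand{\Tl}{\mathcal{T}}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\tih}{\widetilde h}

\begin{document}

\title{A Note on Doubly Robust Inference for the Logistic Partially\\
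Linear Model without Independence or Case--Control Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\citet{liu2020} obtained root-$n$ inference for the log odds ratio in a logistic partially linear model when the data are independent, one of two nuisance models is correct, and both have sparsity $o(n^{1/2}/\log p)$. We construct an estimator for which one correct sparse model is enough, while the other nuisance is an arbitrary predictable sequence. The covariates may be deterministic, dependent or chosen in response to earlier outcomes, and the outcome probabilities may be arbitrarily close to zero and one. The exposure is assumed bounded, with nondegenerate conditional variance.

If the sample carries information $N$ and the outcome probabilities are at most $\pi\le1$, the error is of order $N^{-1/2}+(\pi D/N)^{1/2}\min\{1,(D/N)^{1/2}\}$, where $D=s\log(np)$ and $s$ is the unknown sparsity. This bound holds in finite samples and uniformly over time, and we prove a matching minimax lower bound. A Wald interval computed at a preset information level is asymptotically exact when $D=o\{(N/\pi)^{1/2}\vee\pi^{-1}\}$. The estimator in this generality takes exponential time. We also give a polynomial time version under the usual LASSO rates, and versions for machine learning nuisance models.
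\end{abstract}

\section{Introduction}

We observe $(Y_i,A_i,\X_i)$, $i=1,\ldots,n$, with outcome $Y_i\in\{0,1\}$, exposure $A_i\in\mathbb{R}$ and covariates $\X_i\in\mathbb{R}^p$. The target is the log odds ratio $\beta_0$ in the logistic partially linear model
\begin{equation}
\Pp(Y_i=1\mid A_i,\F_{i-1})=\expit(\beta_0A_i+r_i^0),\qquad \expit(z)=1/(1+e^{-z}).
\label{model}
\end{equation}
Here $(\F_i)$ is a filtration, $(A_i,Y_i)$ is $\F_i$-measurable, and $\X_i$ and the unknown real number $r_i^0$ are $\F_{i-1}$-measurable. Put
\[
m_i^0=\E(A_i\mid Y_i=0,\F_{i-1}),\qquad \mu_i=\E(Y_i\mid\F_{i-1}),\qquad I_k=\sum_{i\le k}\mu_i(1-\mu_i).
\]
For independent and identically distributed (i.i.d.) data, let $\F_i$ be generated by all covariates and the first $i$ exposures and outcomes. Then $r_i^0=r_0(\X_i)$ and $m_i^0=m_0(\X_i)$ are the usual nuisance functions. Model (\ref{model}) also covers fixed designs, longitudinal records with lagged outcomes among the covariates, and exposures assigned by an unknown adaptive rule. The filtration may contain unobserved variables. Under Assumption \ref{as:1} below, $I_n$ measures the information about $\beta_0$ up to a constant factor. It is much smaller than $n$ if the outcome is rare, or if the covariates nearly separate cases from controls.

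\citet{tan2019} found estimating functions for $\beta_0$ that are unbiased when either $r_0$ or $m_0$ is correctly specified. \citet{liu2020} carried them over to the working models $r_0(\X)=\X\trans\bgamma$ and $m_0(\X)=g(\X\trans\balpha)$ with $p\gg n$. His estimator is root-$n$ asymptotically normal if one model is correct and the limits of \emph{both} fits have $o(n^{1/2}/\log p)$ nonzero coefficients. His machine learning version asks every fitted regression to converge at the rate $o_p(n^{-1/4})$. Detailed treatments are given by \citet{liu2021} and, for sparse models, by \citet{ghosh2022}. These are the closest predecessors of this note. \citet{bonvini2024} give another approach to doubly robust inference in this model, based on additional smoothness. All of these results concern i.i.d.\ data with information of order $n$.

For other parameters, it is known that one simple nuisance function can be enough. For average treatment effects, \citet{athey2018} need only a sparse outcome regression, \citet{wang2024} need only a sparse propensity score, and \citet{liuwang2023} need one of the two without knowing which. For the partially linear model with identity link, \citet{gu2026a}, \citet{gu2026b} and \citet{hu2026} obtain sharp rates over general function classes. These papers also assume independent sampling, and do not cover (\ref{model}). Adaptively collected data are treated by \citet{lin2023} when the assignment probabilities are known. A rare class is studied by \citet{wang2020} for parametric logistic regression and by \citet{zhang2023} for doubly robust estimation with missing labels.

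We improve the sparse model result of \citet{liu2020} as follows. Suppose that one of $r_i^0$ and $m_i^0$ follows its working model with $s$ nonzero coefficients, that $I_n\ge N$, and that $\mu_i\le\pi$. The choice $\pi=1$ is always available. Theorem \ref{thm:upper} gives an estimator with error of order
\begin{equation}
N^{-1/2}+\rho\{s\log(np)\},\qquad
\rho(D)=\min\Big\{1,\sqrt{\pi D/N}\Big\}\min\Big\{1,\sqrt{D/N}\Big\}.
\label{rate}
\end{equation}
The estimator does not know $s$, $N$ or which model is correct. No model is assumed for the other nuisance, and there is no independence, eigenvalue or case--control overlap condition. Theorem \ref{thm:lower} shows that, for large $p$, (\ref{rate}) cannot be improved even for independent data with both models correct and $s$-sparse. The second term of (\ref{rate}) is negligible under the following conditions.
\begin{center}
\begin{tabular}{lll}
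Setting & Information & Condition on the correct model\\ \hline
Standard & $N\asymp n$, $\pi=1$ & $s\log(np)=o(n^{1/2})$\\
Near separation & $N\ll n$, $\pi=1$ & $s\log(np)=o(N^{1/2})$\\
Rare outcome & $N\asymp n\pi$, $\pi\to0$ & $s\log(np)=o(n^{1/2}\vee\pi^{-1})$
\end{tabular}
\end{center}
For machine learning models, Theorem \ref{thm:ml} needs either a product rate condition or an entropy condition on one nuisance alone, again without independence or overlap.

Our method keeps the idea of calibrating the nuisance estimates through moment conditions \citep{liu2020,ghosh2022}, but enforces these conditions one observation at a time. The device for doing so is the defensive forecasting of \citet{vovk2005}, and the property it yields is a form of multiaccuracy \citep{hebert2018}. The running estimate of $\beta_0$ uses the weighting of \citet{koolen2015}. Stopping at a preset information level comes from \citet{lai1983}, and the lower bound uses a mixture over supports as in \citet{cai2017}. The main new step is Proposition \ref{prop:bias}. It controls two forecasts and a running estimate of $\beta_0$, each of which depends on the others, on a scale that vanishes where cases and controls do not overlap.

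\section{Preliminary derivation}\label{sec:prelim}

\begin{assumption}\label{as:1}
For known constants $B\ge1$ and $\pi\in[1/n,1]$, we have $|\beta_0|\le B$ and, almost surely for all $i$, $|A_i|\le1$, $\mathrm{Var}(A_i\mid Y_i=0,\F_{i-1})\ge1/B$ and $\mu_i\le\pi$.
\end{assumption}

Model (\ref{model}), Assumption \ref{as:1} and $n\ge3$ are in force throughout. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $B$ and on other quantities declared fixed. In limits, everything else may change with $n$. We write $\E_i=\E(\cdot\mid\F_{i-1})$ and $[z]=\max\{-1,\min(1,z)\}$.

For $u,v\in[0,1]$, let $\nu(u,v)=u(1-v)+v(1-u)$ and $\chi(u,v)=(u-v)^2/\nu(u,v)$, with $0/0=0$. The function $\nu$ is 1-Lipschitz in each argument, and
\begin{equation}
\begin{gathered}
\chi(u,v)\le|u-v|\le\nu(u,v)\le u+v,\qquad u(1-u)\le\nu(u,v)\le4u(1-u)+\chi(u,v),\\
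\chi(u,v)\lesssim\chi(u,z)+\chi(z,v),\qquad \chi(u,v)\le(\logit\,u-\logit\,v)^2/8 .
\end{gathered}
\label{nu}
\end{equation}
The last bound in the first line follows from $\nu\le2u(1-u)+|u-v|$ and $|u-v|\le(\nu+\chi)/2$. Since $\nu\le(u+v)(2-u-v)\le3\nu$, the quantity $\chi$ is equivalent to the squared Hellinger distance between two Bernoulli laws, which gives the triangle-type bound. The final bound follows from $|u-v|/\nu=\tanh(|\logit\,u-\logit\,v|/2)$.

Let $\bar\pi=\min(1,e^{2B}\pi)$. Take any $\F_{i-1}$-measurable \emph{forecast} $(q_i,m_i)\in\mathcal Z=[0,\bar\pi]\times[-1,1]$ and \emph{running estimate} $\tb_i\in[-B,B]$. We use the score
\begin{equation}
h_i(\beta)=\kappa_i(\beta)(Y_i-q_i)(A_i-m_i),\qquad \kappa_i(\beta)=e^{-\beta Y_i(A_i-m_i)} .
\label{score}
\end{equation}
This is the estimating function of \citet{tan2019} with the exposure centered at $m_i$, which makes it nonincreasing in $\beta$. The forecast $q_i$ aims at $q_i^0=\expit(r_i^0+\beta_0m_i)$. Define
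\begin{gather*}
x_i=q_i^0-q_i,\qquad y_i=m_i^0-m_i,\qquad \Delta_i=\tb_i-\beta_0,\qquad
\nu_i=\nu(q_i^0,q_i),\qquad \nu_i^0=q_i^0(1-q_i^0),\\
\epsilon_{1i}=\kappa_i(\tb_i)(Y_i-q_i),\qquad \epsilon_{2i}=\kappa_i(\tb_i)(A_i-m_i),\qquad
\bar x_i=\E_i\epsilon_{1i},\qquad \bar y_i=\E_i\epsilon_{2i},\\
\tih_i=h_i(\tb_i),\qquad w_i=\E_i\kappa_i(\beta_0),\qquad \widetilde w_i=\E_i\kappa_i(\tb_i).
\end{gather*}
The residuals $\epsilon_{1i}$ and $\epsilon_{2i}$ are observed, and $w_i\asymp\widetilde w_i\asymp1$. We often drop the index $i$.

\begin{prop}\label{prop:one}
The point $(q+\bar x/\widetilde w,\,m+\bar y/\widetilde w)$ lies in $\mathcal Z$, and $q^0\le\bar\pi$. Moreover:
\begin{enumerate}
\item[(a)] $\E_ih(\beta_0)=wxy$;
\item[(b)] $|\bar x-wx|\lesssim\nu|\Delta|$, \ $|\bar x-\widetilde wx|\lesssim\nu^0|\Delta|$ \ and \ $|\bar y-wy|\lesssim q^0|\Delta|$;
\item[(c)] $\E_i|Y-q|\asymp\nu\ge\nu^0\asymp\mu(1-\mu)$, \ $\E_iY(A-m)^2\asymp q^0$ \ and \ $\E_i\tih^2\asymp\nu-q(1-q)$;
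\item[(d)] $c\nu\le Cq^0(1-q)-\bar x$ \ and \ $c\nu\le C\E_i\tih^2-(1-2q)\bar x$;
\item[(e)] $c\nu^0\Delta^2\le-\Delta\E_i\tih+\Delta x\bar y$ \ and \ $cq^0(1-q)\Delta^2\le-\Delta\E_i\tih+\Delta y\bar x$.
\end{enumerate}
\end{prop}

\begin{proof}
By (\ref{model}), for every bounded $\varphi$,
\begin{equation}
\E_iY\varphi(A)=\E_i(1-Y)e^{r^0+\beta_0A}\varphi(A).
\label{tilt}
\end{equation}
Hence, after reweighting by $\kappa(\beta_0)/w$, the variables $Y$ and $A$ are independent with means $q^0$ and $m^0$. This proves (a). Reweighting by $\kappa(\beta)$ with $|\beta|\le B$ changes the odds of $Y=1$ by a factor between $e^{-2B}$ and $e^{2B}$. So the reweighted mean of $(Y,A)$ lies in $\mathcal Z$, which gives the first two claims. It also gives $\mu\asymp q^0$ and $1-\mu\asymp1-q^0$.

By (\ref{tilt}), the laws of $A$ given $Y=0$ and given $Y=1$ have a density ratio between $e^{-2B}$ and $e^{2B}$. Thus $\E_i\{(A-z)^2\mid Y\}\asymp1$ for all $|z|\le1$. Part (c) follows, because $q^0(1-q)^2+(1-q^0)q^2=\nu-q(1-q)$.

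The three differences in (b) are the conditional means of $\kappa(\tb)-\kappa(\beta_0)$ multiplied by $Y-q$, $Y-q^0$ and $A-m$ respectively. They are bounded using $|\kappa(\tb)-\kappa(\beta_0)|\lesssim Y|\Delta|$.

For (d), write $\bar x=u(1-q)-vq$ with $u=\E_i\kappa(\tb)Y\asymp q^0$ and $v=1-\mu\asymp1-q^0$. The first inequality is immediate. The second follows from (c) and
\[
-(1-2q)\bar x=\widetilde w\,q(1-q)-u(1-q)^2-vq^2 .
\]

For (e), we have $\E_i\tih-x\bar y=\E_i\kappa(\tb)(Y-q^0)(A-m)$. As a function of $\tb$, this vanishes at $\beta_0$ and has derivative at most $-c\nu^0$. Likewise,
\[
\E_i\tih-y\bar x=\E_i\kappa(\tb)(Y-q)(A-m^0)=(1-q)e^{-\tb y}\,\E_iYe^{-\tb(A-m^0)}(A-m^0),
\]
and the last expectation vanishes at $\beta_0$ and has derivative at most $-cq^0$.
\end{proof}

By (a), the bias of the estimating equation is $\sum_iw_ix_iy_i$. When one nuisance is arbitrary, its forecast error cannot be made small. We shall instead make that error nearly orthogonal to the other one.

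\section{Method}\label{sec:method}

\subsection{Sequential calibration}\label{sec:seq}

The input consists of three finite lists. Each member $f$ is a sequence $(f_i)$ such that $f_i$ is computed from the data available before $(A_i,Y_i)$ is seen.
\begin{itemize}
\item The list $\Rl$ holds candidates for $q_i^0$. Here $f_i$ is a continuous function of $m\in[-1,1]$ with values in $[0,\bar\pi]$.
\item The list $\Ml$ holds candidates for $m_i^0$. Here $f_i\in[-2,2]$.
\item The list $\Tl$, possibly empty, holds extra tests. Here $f_i$ is a continuous function of $m$ bounded by $n^2$.
\end{itemize}
Each member has a code length $d_f\ge0$, with $\sum_fe^{-d_f}\le1$. Put $D_f=d_f+\log n$ and $\Theta=n^{-2}\mathbb Z\cap[-B,B]$. The \emph{tests} are the following functions $T_i(q,m)$, where $\theta$ ranges over $\Theta$:
\begin{align*}
&\text{basic, with } d=0: && 1,\quad 1-2q,\quad (\tb_i-\theta)^2;\\
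&f\in\Rl: && f_i-q,\quad (\tb_i-\theta)(f_i-q),\quad (f_i-q)/\{\nu(f_i,q)+1/n\};\\
&f\in\Ml: && f_i-m,\quad (\tb_i-\theta)(f_i-m),\quad (1-q)(f_i-m),\quad (f_i-m)^2;\\
&f\in\Tl: && f_i .
\end{align*}
A test inherits $d$ and $D=d+\log n$ from the member that generates it.

Let $L=4e^{2B}$. We keep two families of betting accounts, each with total initial capital one. The first has an account for every test $T$, residual index $j\in\{1,2\}$ and stake $\eta=\pm2^l$, with $l$ an integer and $|l|\le3\log_2n$. Its initial capital is proportional to $e^{-d}$. The second has an account for every $\theta\in\Theta$ and $\eta=2^{-l}$, $0\le l\le\log_2n$, with equal initial capitals. For $i=1,\ldots,n$, we proceed as follows.
\begin{enumerate}
\item Let $\tb_i$ be the average of $\theta$ over the second family, with weights proportional to $\eta$ times the current capital.
\item For $j=1,2$, let $F_j(q,m)$ be the sum of $[\eta T_i(q,m)]$ over the accounts of the first family with index $j$, each weighted by its share of that family's capital. Enumerate the dyadic points of $\mathcal Z$ from coarse to fine. Let $(q_i,m_i)$ be the first point $(q,m)$ such that
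\begin{equation}
F_1(q,m)(q'-q)+F_2(q,m)(m'-m)\le1/n\quad\text{for all }(q',m')\in\mathcal Z .
\label{vi}
\end{equation}
\item Observe $(A_i,Y_i)$ and multiply each capital by $1+Z_i$. In the first family $Z_i=[\eta T_i(q_i,m_i)]\epsilon_{ji}/L$. In the second, $Z_i=\eta(\theta-\tb_i)\tih_i/(2BL)$.
\end{enumerate}
Always $|Z_i|\le1/2$. To see that step 2 terminates, apply Brouwer's theorem to the map sending $z\in\mathcal Z$ to the projection of $z+(F_1(z),F_2(z))$ onto $\mathcal Z$. At a fixed point, the left side of (\ref{vi}) is nonpositive. By continuity, (\ref{vi}) holds in a neighborhood of that point.

Let $\Psi_k(\beta)=\sum_{i\le k}h_i(\beta)$. The estimator $\widehat\beta_k$ is the smallest root of $\Psi_k$ in $[-B-1,B+1]$. If there is none, it is the right endpoint when $\Psi_k>0$ and the left endpoint otherwise.

From now on, $f_i$ and $T_i$ are evaluated at the chosen forecast. Unlabeled sums run over $i\le k$, and we often drop $k$. Define
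\[
\Bi_k=\sum w_ix_iy_i,\quad V_k=\sum\nu_i,\quad S_k=\sum\nu_i\Delta_i^2,\quad
H_k=\sum\chi(q_i^0,q_i),\quad K_k=\sum\nu_iy_i^2 .
\]
By the Cauchy--Schwarz inequality and (\ref{nu}),
\begin{equation}
|\Bi|\lesssim(HK)^{1/2},\qquad H\le V .
\label{product}
\end{equation}

We use three standard facts about martingales.
\begin{itemize}
\item Ville's inequality: a nonnegative supermartingale started at one ever exceeds $u$ with probability at most $1/u$.
\item Lenglart's inequality: let $U$ be a sum of nonnegative adapted terms, or the square of a martingale started at zero, and let $U'$ be its compensator. Then $\Pp(U_\tau\ge u)\le v/u+\Pp(U'_\tau>v)$ for bounded stopping times $\tau$ and $u,v>0$.
\item The central limit theorem of \citet{mcleish1974}: if martingale differences are bounded by constants tending to zero, and the sum of their squares tends to one in probability, then their sum tends in law to $\mathcal N(0,1)$.
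\end{itemize}

\begin{prop}\label{prop:cal}
There is an event $\mathcal E$ of probability at least $1-5/n$ on which, for all $k\le n$ and all tests $T$,
\begin{gather}
\Big|\sum T_i\bar x_i\Big|\lesssim\Big(D\sum\nu_iT_i^2\Big)^{1/2}+\frac1n,\qquad
\Big|\sum T_i\bar y_i\Big|\lesssim\Big(D\sum T_i^2\Big)^{1/2}+\frac1n,
\label{cal}\\
-\sum\Delta_i\E_i\tih_i\lesssim(S\log n)^{1/2}+\log n,
\label{pilot}\\
\sum\nu_iT_i\lesssim\sum q_i^0(1-q_i)T_i+D\qquad\text{if }0\le T_i\lesssim1 .
\label{balance}
\end{gather}
The same bounds hold when $\theta$ is replaced by $\beta_0$ in a test.
\end{prop}

\begin{proof}
By step 1, the total capital of the second family stays equal to one. The total capital $W_i$ of the first family satisfies
\[
\E_iW_i=W_{i-1}\{1+(F_1\bar x_i+F_2\bar y_i)/L\}\le W_{i-1}(1+1/n),
\]
by (\ref{vi}) and the first claim of Proposition \ref{prop:one}. Ville's inequality gives $\max_kW_k\le n$ with probability at least $1-e/n$.

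Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the process
\[
\prod_{i\le k}(1+Z_i)^{-1}\exp(\E_iZ_i-2\E_iZ_i^2)
\]
is a supermartingale for each account. Mix these processes within each family, using the initial capitals as weights. With probability at least $1-2/n$, neither mixture ever exceeds $n$. Let $\mathcal E$ be the intersection of the two events. Every initial capital $W^*$ is at least $ce^{-d}n^{-3}$, with $d=0$ in the second family. Multiplying the two bounds for one account shows that, on $\mathcal E$,
\begin{equation}
\sum(\E_iZ_i-2\E_iZ_i^2)\le2\log(n/W^*)\lesssim D .
\label{account}
\end{equation}

Take an account with $j=1$ and put $U=\sum\nu_iT_i^2\lesssim n^5$. We have $|z-[z]|\le z^2$, and $|\bar x_i|+\E_i\epsilon_{1i}^2\lesssim\nu_i$ by Proposition \ref{prop:one}(c). So (\ref{account}), used with both signs of $\eta$, gives
\[
\Big|\sum T_i\bar x_i\Big|\lesssim|\eta|U+D/|\eta| .
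\]
If $D\le n$, choose a stake with $|\eta|\asymp\min\{n^2,(D/U)^{1/2}\}$ to get the first half of (\ref{cal}). Passing from the nearest grid point $\theta$ to $\beta_0$ changes both sides by $O(1/n)$. If $D>n$, the bound holds for every sequence $T$ by Cauchy--Schwarz. The case $j=2$ is identical, with $1$ in place of $\nu_i$.

In the second family, take $\theta$ nearest to $\beta_0$ and $\eta\asymp\min\{1,(\log n/S)^{1/2}\}$. Since $\E_i\tih_i^2\lesssim\nu_i$, (\ref{account}) gives (\ref{pilot}). Finally, if $0\le T_i\lesssim1$, Proposition \ref{prop:one}(d) and (\ref{cal}) give
\[
\sum\nu_iT_i\lesssim\sum q_i^0(1-q_i)T_i+\Big(D\sum\nu_iT_i\Big)^{1/2}+1/n,
\]
which implies (\ref{balance}).
\end{proof}

Define the error of a candidate by $a_f=\sum\chi(q_i^0,f_i)$ for $f\in\Rl$ and $a_f=\sum(m_i^0-f_i)^2$ for $f\in\Ml$. Put $e_f=D_f+a_f$. Each half of the next result involves a candidate for only one of the two nuisances.

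\begin{prop}\label{prop:bias}
On $\mathcal E$, the following hold for all $k\le n$.
\begin{enumerate}
\item[(i)] For every $f\in\Rl$, we have $H\lesssim e_f$, $S\lesssim\log n+\pi D_f+a_f$, and
\[
\Big|\Bi-\sum(q_i^0-f_i)\bar y_i\Big|\lesssim\{\pi e_f\min(e_f,V+a_f)\}^{1/2}+1/n .
\]
\item[(ii)] For every $f\in\Ml$, we have $K\lesssim\pi e_f$, $S\lesssim\log n+\pi e_f$, and
\[
\Big|\Bi-\sum(m_i^0-f_i)\bar x_i\Big|\lesssim\pi^{1/2}e_f .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Write $a=a_f$ and $D=D_f$. The labels (b) and (e) refer to Proposition \ref{prop:one}.

\emph{Part (i), the forecast.} Let $S^0=\sum\nu^0\Delta^2\le S$. Take the test $T=(f-q)/\{\nu(f,q)+1/n\}$, so that $|T|\le1$. Let $G=\sum T(f-q)$. Its terms are nonnegative, and $G\ge\sum T^2\nu(f,q)$. By (\ref{nu}),
\[
\nu(q^0,f)\le4\nu(f,q)+\chi(q^0,f),\qquad \nu(q^0,q)\le\nu(f,q)+\nu(q^0,f).
\]
Hence $\sum T^2\nu(q^0,f)$ and $\sum T^2\nu(q^0,q)$ are both at most $5G+a$. By (b),
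\[
\bar x=\widetilde w(f-q)+\widetilde w(q^0-f)+O(\nu^0|\Delta|).
\]
Multiply by $T$, sum, and use (\ref{cal}) and Cauchy--Schwarz:
\[
G\lesssim\Big|\sum T\bar x\Big|+\sum|T||q^0-f|+\sum|T|\nu^0|\Delta|
\lesssim\{(G+a)(D+a+S^0)\}^{1/2}+1/n .
\]
Thus $G\lesssim e_f+S^0$. Separating the terms with $\nu(f,q)<1/n$ shows that $\sum\chi(f,q)\le2G+1$. So (\ref{nu}) yields
\begin{equation}
H\lesssim e_f+S^0 .
\label{Hbound}
\end{equation}

\emph{Part (i), the running estimate.} Put $R=\log n+\pi D+a$. We claim that $S\lesssim S^0+R$. If $\bar\pi\le1/2$, then $q^0(1-q)\le2\nu^0$, and the claim follows from (\ref{balance}) with $T=\Delta^2$. Otherwise $\pi\asymp1$, and (\ref{nu}) gives $S\lesssim S^0+H$, so the claim follows from (\ref{Hbound}).

Since $q,q^0,f\le\bar\pi$, we have $(f-q)^2\lesssim\pi\{\chi(q^0,q)+\chi(q^0,f)\}$. Also $\nu(q^0,f)\le4\nu^0+\chi(q^0,f)$. Therefore
\begin{equation}
\begin{gathered}
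\sum(f-q)^2\lesssim\pi(H+a),\qquad \sum\Delta^2(f-q)^2\lesssim\pi(S+a),\\
\sum|\Delta||q^0-f|\lesssim\{a(S+a)\}^{1/2}.
\end{gathered}
\label{three}
\end{equation}
Sum the first inequality of (e) and split $x=(f-q)+(q^0-f)$. Using (\ref{pilot}), (\ref{cal}) with $T=\Delta(f-q)$, and (\ref{three}), we obtain
\[
S^0\lesssim\log n+\{(S+a)R\}^{1/2}.
\]
Together with the claim, this gives $S\lesssim R\lesssim e_f$. Then $H\lesssim e_f$ by (\ref{Hbound}).

\emph{Part (i), the bias.} By (b) and $q^0\lesssim\pi$, we have $|\Bi-\sum x\bar y|\lesssim\pi(HS)^{1/2}$. By (\ref{cal}) and (\ref{three}), $|\sum(f-q)\bar y|\lesssim\{\pi D(H+a)\}^{1/2}+1/n$. It remains to use $S+D\lesssim e_f$ and $H+a\lesssim\min(e_f,V+a)$.

\emph{Part (ii), the forecast.} Take $T=(1-q)(f-m)$ and $G=\sum(1-q)(f-m)^2\ge\sum T^2$. By (b), $\bar y=w(f-m)+w(m^0-f)+O(q^0|\Delta|)$. Since $(1-q)(q^0)^2\le\nu$, multiplying by $T$ and using (\ref{cal}) gives
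\[
G\lesssim\{G(D+a+S)\}^{1/2}+1/n .
\]
Hence $G\lesssim e_f+S$. Let $U=\sum\nu\cdot(f-m)^2$. If $\bar\pi\le1/2$, then $\nu\le4\bar\pi(1-q)$ and $U\lesssim\pi G$. Otherwise $\pi\asymp1$, and (\ref{balance}) with $T=(f-m)^2$ gives $U\lesssim G+D$. As $K\le2U+4\bar\pi a$, in both cases
\begin{equation}
U+K\lesssim\pi(e_f+S).
\label{Kbound}
\end{equation}

\emph{Part (ii), the running estimate.} Combine (\ref{balance}) for $T=\Delta^2$, the second inequality of (e), and (\ref{pilot}). After absorbing the term $(S\log n)^{1/2}$, this gives
\begin{equation}
S\lesssim\log n+\Big|\sum\Delta y\bar x\Big| .
\label{Sbound}
\end{equation}
Split $y=(f-m)+(m^0-f)$. Apply (\ref{cal}) with $T=\Delta(f-m)$ to the first piece, and $|\bar x|\lesssim\nu$ to the second. This bounds the last term of (\ref{Sbound}) by a multiple of $(e_fS)^{1/2}+1/n$. So $S\lesssim e_f$, and (\ref{Kbound}) becomes $U+K\lesssim\pi e_f$. The last term of (\ref{Sbound}) is also at most a multiple of $(SK)^{1/2}$. This improves the bound to $S\lesssim\log n+\pi e_f$.

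\emph{Part (ii), the bias.} By (b), $|\Bi-\sum y\bar x|\lesssim(KS)^{1/2}$. By (\ref{cal}), $|\sum(f-m)\bar x|\lesssim(DU)^{1/2}+1/n$. Both bounds are at most a multiple of $\pi^{1/2}e_f$.
\end{proof}

To turn these bounds into inference, define the observable quantities
\[
J_k=\sum_{i\le k}Y_i(1-q_i)(A_i-m_i)^2,\qquad Q_k=\sum_{i\le k}\tih_i^2,\qquad
\widehat{\rm se}_k=Q_k^{1/2}/|\Psi_k'(\widehat\beta_k)| .
\]
Let $N=N_n$ be deterministic with $N/\log n\to\infty$. We say that a stopping time $\tau\le n$ has \emph{level $N$} if $Q_\tau/N\to1$ in probability.

\begin{prop}\label{prop:inf}
\begin{enumerate}
\item[(i)] Let $N\ge C\log n$ and $1\le t\le N$. With probability at least $1-2e^{-t}-9/n$, the event $\mathcal E$ occurs and every $k\le n$ with $\max(I_k,J_k)\ge N$ satisfies $V_k\gtrsim N$ and
\[
|\widehat\beta_k-\beta_0|\lesssim(t/N)^{1/2}+|\Bi_k|/V_k .
\]
\item[(ii)] If $N/\log n\to\infty$ and $\Pp(I_n\ge CN)\to1$, then $\tau=\inf\{k:Q_k\ge N\}\wedge n$ has level $N$.
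\item[(iii)] Let $\tau$ have level $N$. Then $V_\tau\asymp N$ and $\widehat{\rm se}_\tau\asymp N^{-1/2}$ with probability tending to one. If also $\Bi_\tau=o_p(N^{1/2})$ and $S_\tau+\pi\min(H_\tau,K_\tau)=o_p(N)$, then
\begin{equation}
(\widehat\beta_\tau-\beta_0)/\widehat{\rm se}_\tau\to\mathcal N(0,1)\quad\text{in law}.
\label{clt}
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
For adapted $\xi_i\in[0,1]$, both $\exp\sum(\xi_i-2\E_i\xi_i)$ and $\exp\sum(\E_i\xi_i/2-\xi_i)$ are supermartingales. So $\sum\xi_i+\log n\asymp\sum\E_i\xi_i+\log n$ for all $k$, with probability at least $1-2/n$. Apply this to the rescaled terms of $J$ and $Q$.

By Proposition \ref{prop:one}(c), both compensators are at most $CV$. Conversely, on $\mathcal E$, $V$ is at most a multiple of either compensator plus $\log n$. For $J$, this is (\ref{balance}) with $T=1$. For $Q$, it follows from the second half of Proposition \ref{prop:one}(d) and (\ref{cal}) with $T=1-2q$. Thus, with probability at least $1-9/n$, $\mathcal E$ occurs and
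\begin{equation}
J_k+\log n\asymp Q_k+\log n\asymp V_k+\log n,\qquad V_k\gtrsim I_k\qquad(k\le n).
\label{equiv}
\end{equation}
Since $Q$ has bounded increments, this proves (ii).

On $[-B-1,B+1]$ we have $-\Psi_k'\asymp J_k$, and therefore $J_k|\widehat\beta_k-\beta_0|\lesssim|\Psi_k(\beta_0)|$. The martingale $M_k=\Psi_k(\beta_0)-\Bi_k$ has bounded increments $\zeta_i$ with $\E_i\zeta_i^2\lesssim\nu_i$. So $\exp(\pm\lambda M_k-C\lambda^2V_k)$ are supermartingales for $\lambda=(t/N)^{1/2}\le1$. With probability at least $1-2e^{-t}$, it follows that $|M_k|\le C\lambda V_k+t/\lambda$ for all $k$. When $\max(I_k,J_k)\ge N$, (\ref{equiv}) gives $J_k\asymp V_k\gtrsim N$. Dividing by $V_k$ proves (i).

The first claim of (iii) follows from (\ref{equiv}). For the second, Proposition \ref{prop:one}(a) and $|x_i|\le\nu_i\le2\bar\pi$ give
\[
\sum_{i\le\tau}\E_i(\zeta_i-\tih_i)^2\lesssim\sum_{i\le\tau}(\nu_i\Delta_i^2+x_i^2y_i^2)
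\lesssim S_\tau+\pi\min(H_\tau,K_\tau)=o_p(N).
\]
By Lenglart's inequality, $\sum_{i\le\tau}(\zeta_i-\tih_i)^2=o_p(N)$, so $\sum_{i\le\tau}\zeta_i^2/N\to1$ in probability. McLeish's theorem and $\Bi_\tau=o_p(N^{1/2})$ show that $\Psi_\tau(\beta_0)/Q_\tau^{1/2}\to\mathcal N(0,1)$. In particular $\widehat\beta_\tau$ is consistent, and it is a root with probability tending to one. Now (\ref{clt}) follows from the mean value theorem, because $\log|\Psi_\tau'|$ is 2-Lipschitz.
\end{proof}

We say that \emph{root-$n$ inference holds} if two things are true. First, $\widehat\beta_n-\beta_0=O_p(n^{-1/2})$ whenever $n/I_n=O_p(1)$. Second, (\ref{clt}) holds for every stopping time whose level is of order $n$. By Proposition \ref{prop:inf}, a sufficient condition is
\begin{equation}
\max_{k\le n}|\Bi_k|=o_p(n^{1/2}),\qquad S_n+\min(H_n,K_n)=o_p(n).
\label{rootn}
\end{equation}

\subsection{High dimensional sparse models}\label{sec:hd}

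Let $g$ be a fixed Lipschitz link function.

\begin{assumption}\label{as:2}
Either $r_i^0=\X_i\trans\bgamma_0$ for all $i$, or $m_i^0=g(\X_i\trans\balpha_0)$ for all $i$. The coefficient vector of that model has at most $s$ nonzero entries, $1\le s\le n$. Its entries and those of the $\X_i$ are at most $n$ in absolute value.
\end{assumption}

The bound $n$ serves only to discretize the coefficients. For each $s'=1,\ldots,n$, take all vectors $\boldsymbol b$ with at most $s'$ nonzero entries, each in $n^{-4}\mathbb Z\cap[-n,n]$. Put the candidates $\min\{\bar\pi,\expit(\X_i\trans\boldsymbol b+\theta m)\}$, $\theta\in\Theta$, in $\Rl$, and put $[g(\X_i\trans\boldsymbol b)]$ in $\Ml$. Give them the code length
\[
s'\log\{2p(2n^5+1)\}+\log(|\Theta|+1).
\]
There are at most $\{p(2n^5+1)\}^{s'}$ such vectors, so $\sum_fe^{-d_f}\le1$. The list $\Tl$ is empty. The following is our main result.

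\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold. Let $D=s\log(np)$, and let $\rho$ be as in (\ref{rate}).
\begin{enumerate}
\item[(i)] Let $N\ge C\log n$ and $1\le t\le N$. With probability at least $1-2e^{-t}-9/n$,
\[
|\widehat\beta_k-\beta_0|\le C\{(t/N)^{1/2}+\rho(D)\}\quad\text{for all $k\le n$ with }\max(I_k,J_k)\ge N .
\]
\item[(ii)] If $D=o\{(N/\pi)^{1/2}\vee\pi^{-1}\}$, then (\ref{clt}) holds for every stopping time $\tau$ of level $N$. The Wald interval then has asymptotically exact coverage and length of order $N^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Round the correct coefficient vector, and $\beta_0$, to their grids. This changes each linear predictor by $O(n^{-2})$. Truncation can only reduce the error, since $q_i^0\le\bar\pi$ and $|m_i^0|\le1$. We obtain a candidate $f$ with $D_f\lesssim D$ that is within $O(n^{-2})$ of $q_i^0$ for all $i$, or of $m_i^0$ for all $i$. Then $a_f$, and the sum subtracted from $\Bi$ in Proposition \ref{prop:bias}, are both $O(1/n)$.

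Use Proposition \ref{prop:bias}(i) in the first case. Use Proposition \ref{prop:bias}(ii) and (\ref{product}) in the second. Either way, on $\mathcal E$ and for all $k$,
\[
|\Bi_k|\lesssim\{\pi D\min(D,1+V_k)\}^{1/2},\qquad S_k+\pi\min(H_k,K_k)\lesssim\log n+\pi D .
\]
Part (i) follows from Proposition \ref{prop:inf}(i) and the trivial bound $|\widehat\beta_k-\beta_0|\le2B+1$. The condition in (ii) says that $\pi D\min(D,N)=o(N)$, and it implies $\pi D=o(N)$. So Proposition \ref{prop:inf}(iii) applies.
\end{proof}

\begin{remark}
For i.i.d.\ data with $\E\mu_i(1-\mu_i)$ bounded away from zero, take $\pi=1$ and $N\asymp n$. When $p\ge n$, the condition in (ii) is $s=o(n^{1/2}/\log p)$. \citet{liu2020} imposes this on both models, and we impose it on the correct one only. For a rare outcome with $\mu_i\asymp\pi=n^{-2/3}$, there are about $n^{1/3}$ cases, yet $s\log(np)=o(n^{2/3})$ is enough. Since $J_k$ is observed, part (i) also gives a finite sample confidence interval whenever an upper bound on $s$ is supplied. That interval remains valid under optional stopping.
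\end{remark}

We next show that the dependence on $N$, $\pi$ and $s$ is optimal. Let $\mathcal P$ consist of the laws with independent observations that satisfy (\ref{model}), Assumption \ref{as:1} and $I_n\ge N$ almost surely, and under which \emph{both} models in Assumption \ref{as:2} are correct and $s$-sparse.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$ and $B\ge5$. Suppose $g$ is continuously differentiable near a point $z_0$ with $g(z_0)=1/2$ and $g'(z_0)\ne0$. Let $3\le s\le\min(n,p^{1/2-\varepsilon})$ and $1\le N\le n\pi/5$. For all sufficiently large $n$ and $p$,
\[
\inf_{\widehat\beta}\sup_{\Pp\in\mathcal P}\Pp\Big(|\widehat\beta-\beta_0|\ge c\{N^{-1/2}+\rho(s\log p)\}\Big)\ge\frac13 .
\]
\end{theorem}

This matches Theorem \ref{thm:upper} as soon as $\log n\lesssim\log p$. The condition on $g$ holds for the identity, logistic and probit links.

\begin{proof}
Let $n'=\lceil5N/\pi\rceil\le n$ and take $A_i\in\{0,1\}$. For $i>n'$, let $\X_i$ be the second coordinate vector, with coefficients $-n$ in $\bgamma_0$ and $z_0$ in $\balpha_0$. All laws below have $|\beta_0|\le1$. So these observations are all controls, with Bernoulli$(1/2)$ exposures, except with probability at most $ne^{1-n}$. They contribute $o(1)$ to total variation distances.

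The first $n'$ observations are i.i.d., with first covariate one and second covariate zero. From the remaining coordinates form $u=s-2$ blocks of size $l=\lfloor(p-2)/u\rfloor$. To draw $\X$, choose one block uniformly, fill it with independent random signs, and set the other coordinates to zero. Let $v$ select one coordinate from each block, and let $Z_v\in\{-1,1\}$ be the sum of the selected coordinates. Then $\E Z_v=0$ and $\E Z_vZ_{v'}=|v\cap v'|/u$.

For a small constant $c_0$, put
\[
\delta_1=c_0\min\{1,(\pi s\log p/N)^{1/2}\},\qquad \delta_2=c_0\min\{1,(s\log p/N)^{1/2}\}.
\]
Under $\Pp_v$, let $A$ and $Y$ be independent given $\X$, with means $g(z_0+\delta_1Z_v)$ and $\expit\{\log(\pi/2)+\delta_2Z_v\}$. Then $\beta_0=0$ and both models are $s$-sparse. For small $c_0$, the conditional variance of $A$ is at least $1/5$, $\mu_i\le\pi$, and $\mu_i(1-\mu_i)\ge\pi/5$. So this law belongs to $\mathcal P$.

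Write $\Pp_v(y,a\mid\X)=\bar P(y,a)+Z_v\dot P(y,a)$, where $\bar P$ and $\dot P$ do not depend on $v$. Under $\Pp_*$, let $(Y,A)$ have law $\bar P$, independently of $\X$. As $A$ is binary, (\ref{model}) holds with a constant $r^0$ and with coefficient $\beta_*$ equal to the log odds ratio of $\bar P$. The quantities $\bar P(Y=1\mid A)$, $\bar P(Y=1)$ and $\bar P(A=1\mid Y=0)$ are weighted averages of the two values of their counterparts under $\Pp_v$. Hence $|\beta_*|\le2\delta_2$, and $m^0=g(z)$ for some $z$ near $z_0$. So this law also belongs to $\mathcal P$. Under $\bar P$, we have $|\mathrm{Cov}(Y,A)|\asymp\pi\delta_1\delta_2$ and $\mathrm{Var}(Y)\le\pi$. Therefore
\[
|\beta_*|\ge4\,|\bar P(A=1\mid Y=1)-\bar P(A=1\mid Y=0)|\gtrsim\delta_1\delta_2=c_0^2\rho(s\log p).
\]

Next, $\bar P(1,a)\asymp\pi$, $\bar P(0,a)\asymp1$, $|\dot P(1,a)|\lesssim\pi(\delta_1+\delta_2)$ and $|\dot P(0,a)|\lesssim\delta_1+\pi\delta_2$. Thus $\omega=\sum_{y,a}\dot P^2/\bar P\lesssim\delta_1^2+\pi\delta_2^2$, and $n'\omega/u\le Cc_0^2\log p\le\varepsilon\log p$ for small $c_0$. Also
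\[
\E_*\Big(\frac{d\Pp_v}{d\Pp_*}\frac{d\Pp_{v'}}{d\Pp_*}\Big)=1+\omega|v\cap v'|/u .
\]
For independent uniform $v$ and $v'$, the overlap $|v\cap v'|$ is binomial$(u,1/l)$. So the chi-squared divergence of the uniform mixture of the $\Pp_v^{n'}$ from $\Pp_*^{n'}$ is at most
\[
\E e^{n'\omega|v\cap v'|/u}-1\le\exp(p^{\varepsilon}u/l)-1\le\exp(Cp^{-\varepsilon})-1\to0 .
\]
The total variation distance is thus eventually below $1/3$. Every estimator then errs by at least $|\beta_*|/2$, with probability at least $1/3$, under one of these laws.

For the term $N^{-1/2}$, let $A$ be Bernoulli$(1/2)$ independently of $\X$, let $r^0=\log(\pi/2)$, and compare $\beta_0=0$ with $\beta_0=c_0N^{-1/2}$. Both laws are in $\mathcal P$ for small $c_0$. The Kullback--Leibler divergence for the first $n'$ observations is $O(n'\pi c_0^2/N)=O(c_0^2)$, so the same testing argument applies. Taking the larger of the two separations completes the proof.
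\end{proof}

The lists used in Theorem \ref{thm:upper} have exponential size. They can be made small when the correct model is estimated at the usual LASSO or Dantzig selector rates. \citet{liu2020} relies on such rates for both models. For this version, take $\pi=1$ and assume that $g'$ and $g''$ are bounded. Since $|m_i^0|\le1$, we may also assume $|g|\le2$, by composing $g$ with a smooth bounded function that is the identity on $[-1,1]$.

Let $\widehat\bgamma$ and $\widehat\balpha$ be $\F_0$-measurable fits, obtained for instance from an earlier batch of data. Let $\Rl$ consist of $\expit(\X_i\trans\widehat\bgamma+\theta m)$, $\theta\in\Theta$, and let $\Ml$ consist of $g(\X_i\trans\widehat\balpha)$. Let $\Tl$ consist of
\[
\expit'(\X_i\trans\widehat\bgamma+\theta m)X_{ij}\quad\text{and}\quad g'(\X_i\trans\widehat\balpha)X_{ij},\qquad\theta\in\Theta,\ j\le p .
\]
Every code length is the logarithm of the total number of members.

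\begin{corollary}\label{cor:poly}
This estimator can be computed in time polynomial in $n$ and $p$, given the fits. Suppose Assumptions \ref{as:1} and \ref{as:2} hold, and let $\bdelta$ be $\bgamma_0-\widehat\bgamma$ or $\balpha_0-\widehat\balpha$, according to which model is correct. Suppose that
\[
\|\bdelta\|_1=O_p\Big(s\sqrt{\log(np)/n}\Big),\qquad \sum_{i\le n}(\X_i\trans\bdelta)^2=O_p\{s\log(np)\},\qquad
\max_j\sum_{i\le n}X_{ij}^2=O_p(n).
\]
If $s\log(np)=o(n^{1/2})$, then root-$n$ inference holds, whatever the other fit is.
\end{corollary}

\begin{proof}
There are $O(pn^2\log n)$ accounts. The Lipschitz constants of $F_1$ and $F_2$ are polynomial in $n$, so step 2 stops after polynomially many points. Condition (\ref{vi}) need only be checked at the four corners of $\mathcal Z$. The root of $\Psi_k$ is found by bisection.

Take the candidate $f$ for the correct model, with $\theta$ nearest to $\beta_0$. By (\ref{nu}), or because $g$ is Lipschitz, $e_f=O_p\{s\log(np)\}$. By Taylor's theorem, $q_i^0-f_i$ (respectively $m_i^0-f_i$) is a linear combination of members of $\Tl$ with coefficient vector $\bdelta$, plus $O\{(\X_i\trans\bdelta)^2+n^{-2}\}$. By (\ref{cal}), the sum subtracted from $\Bi$ in Proposition \ref{prop:bias} is therefore, uniformly in $k$, at most a multiple of
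\[
\|\bdelta\|_1\Big\{1+\log(np)\max_j\sum_{i\le n}X_{ij}^2\Big\}^{1/2}+\sum_{i\le n}(\X_i\trans\bdelta)^2+\frac1n=O_p\{s\log(np)\}.
\]
Proposition \ref{prop:bias} now gives (\ref{rootn}).
\end{proof}

\subsection{Machine learning models}\label{sec:ml}

Take $\pi=1$ in this section. We consider two ways of supplying the lists.

In the first, at most $n$ black-box learners produce predictions $\widehat r_i$ of $r_i^0$, and at most $n$ produce predictions $\widehat m_i$ of $m_i^0$. Each may be retrained on the observations before $i$, so no cross-fitting is needed. Put $\expit(\widehat r_i+\theta m)$, $\theta\in\Theta$, in $\Rl$ and $[\widehat m_i]$ in $\Ml$. Every code length is the logarithm of the total number of members. With minima taken over the learners, define
\[
n\varepsilon_r^2=\log n+\min\sum_{i\le n}(\widehat r_i-r_i^0)^2,\qquad
n\varepsilon_m^2=\log n+\min\sum_{i\le n}(\widehat m_i-m_i^0)^2 .
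\]

In the second, we are given function classes $\mathcal G_r$ and $\mathcal G_m$. For fixed $\Lambda$ and $0<\omega<2$, each class has an $\varepsilon$-net in supremum norm of size at most $\exp(\Lambda\varepsilon^{-\omega})$, for all $\varepsilon\le1$. Let $\varepsilon_n=n^{-1/(2+\omega)}$, and take nets of radii $2^{-l}\varepsilon_n$ for $0\le l\le\lceil\log_2n\rceil$. Map a net element $\varphi$ to $\expit\{\varphi(\X_i)+\theta m\}$, $\theta\in\Theta$, for $\mathcal G_r$, and to $[\varphi(\X_i)]$ for $\mathcal G_m$. The images at level zero form $\Rl$ and $\Ml$. The differences of images at levels $l$ and $l-1$ form $\Tl$. Members at level $l$ receive the code length $C2^{l\omega}n\varepsilon_n^2$. This is admissible for large $C$, because $n\varepsilon_n^2=\varepsilon_n^{-\omega}\gtrsim\log n$.

\begin{theorem}\label{thm:ml}
Under Assumption \ref{as:1}, root-$n$ inference holds in each of the following cases.
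\begin{enumerate}
\item[(i)] The first construction is used, and $\varepsilon_r\varepsilon_m=o_p(n^{-1/2})$.
\item[(ii)] The second construction is used, and either $r_i^0=r_0(\X_i)$ for all $i$ with $r_0\in\mathcal G_r$, or $m_i^0=m_0(\X_i)$ for all $i$ with $m_0\in\mathcal G_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), Proposition \ref{prop:bias} and (\ref{nu}) give $H_n\lesssim n\varepsilon_r^2$, $K_n\lesssim n\varepsilon_m^2$ and $S_n\lesssim n\min(\varepsilon_r^2,\varepsilon_m^2)$ on $\mathcal E$. Then (\ref{product}) yields (\ref{rootn}).

For (ii), approximate the correct function at every level, with $\theta$ nearest to $\beta_0$. The candidate $f$ at level zero has $e_f\lesssim n\varepsilon_n^2$. Its error, $q_i^0-f_i$ or $m_i^0-f_i$, is a telescoping sum of members of $\Tl$ plus $O(1/n)$. The term at level $l$ is bounded by $C2^{-l}\varepsilon_n$. By (\ref{cal}) and Proposition \ref{prop:bias}, on $\mathcal E$,
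\[
\max_k|\Bi_k|+S_n+\min(H_n,K_n)\lesssim n\varepsilon_n^2+\sum_{l\ge1}\big(2^{l\omega}n\varepsilon_n^2\cdot n4^{-l}\varepsilon_n^2\big)^{1/2}\lesssim n\varepsilon_n^2 .
\]
This is $o(n^{1/2})$ because $\omega<2$.
\end{proof}

\begin{remark}
Part (i) is the familiar product rate condition, here for dependent data and without overlap. In part (ii), $\omega<2$ means that the regression rate $\varepsilon_n$ associated with the entropy bound is $o(n^{-1/4})$. This is required of one nuisance only. The other need not be estimable.
\end{remark}

\subsection{Efficiency}\label{sec:eff}

Stopping at a preset level protects the Wald interval against a variance that does not stabilize, at the price of leaving some observations unused. When both nuisances are learned consistently, the full sample estimator has the usual first order behavior. Let $\phi_i=\expit(r_i^0+\beta_0m_i^0)$ and
\[
h_i^0=\phi_i\{Y_ie^{-\beta_0A_i-r_i^0}-(1-Y_i)\}(A_i-m_i^0),\qquad
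j_i^0=\phi_iY_ie^{-\beta_0A_i-r_i^0}(A_i-m_i^0)^2 .
\]

\begin{prop}\label{prop:eff}
Suppose that (\ref{rootn}) holds, that $n/I_n=O_p(1)$, and that each of $\Rl$ and $\Ml$ contains a member with $e_f=o_p(n)$ at $k=n$. Then
\[
\widehat\beta_n-\beta_0=\sum_{i\le n}h_i^0\Big/\sum_{i\le n}j_i^0+o_p(n^{-1/2}).
\]
\end{prop}

\begin{proof}
Replacing $q_i$ by $q_i^0$ changes $h_i(\beta_0)$ and $-h_i'(\beta_0)$ by $O(|x_i|)$. The results are the formulas for $h_i^0$ and $j_i^0$ with $(q_i^0,m_i)$ in place of $(\phi_i,m_i^0)$. Since $\phi_i/q_i^0=1+O(|y_i|)$,
\[
|h_i(\beta_0)-h_i^0|+|h_i'(\beta_0)+j_i^0|\lesssim|x_i|+|y_i||Y_i-q_i^0| .
\]
The conditional second moments of the right side sum to $O(H_n+K_n)$, which is $o_p(n)$ by Proposition \ref{prop:bias}. As $\E_ih_i^0=0$, Lenglart's inequality gives
\[
\Psi_n(\beta_0)=\sum_{i\le n}h_i^0+\Bi_n+o_p(n^{1/2}),\qquad -\Psi_n'(\beta_0)=\sum_{i\le n}j_i^0+o_p(n).
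\]
By (\ref{equiv}), $n/J_n=O_p(1)$. The mean value argument of Proposition \ref{prop:inf} finishes the proof.
\end{proof}

For i.i.d.\ data, this is the expansion of the estimator of \citet{tan2019} with known nuisance functions and weight $\phi=\expit(r_0+\beta_0m_0)$. So the calibration has no first order cost in this case. We do not claim that this weight is optimal.

\section{Conclusion}

Doubly robust inference in the logistic partially linear model needs only one simple nuisance, and it needs neither independent sampling nor a bound on the log odds. For sparse models, the minimax rate (\ref{rate}) is determined by the information in the sample, the largest outcome probability and the sparsity of the correct model.

Some restrictions remain. We assume a bounded exposure, as do \citet{liu2021}, and we add a pointwise lower bound on its conditional variance. In particular, the Gaussian exposure example of \citet{liu2020} is not covered. The finite sample constants are conservative, and the exact Wald interval in general requires a preset information level. Finally, the polynomial time guarantee is proved only when the information is of order $n$ and the LASSO rates hold for the correct model. We do not establish it over the full range of Theorem \ref{thm:upper}.

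\end{document}
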